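# Rebound at the Pareto Set: Conflict-Resolved Aggregation When No Common Descent Is Left

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-resolved aggregation (CRAFT) requires every server update to improve every client at a prescribed first-order rate. At a Pareto-optimal model, no such update exists. We ask what the method does on arriving there, and show that it rebounds by a distance that does not shrink with the learning rate. In any dimension and for any reference direction, CRAFT with a randomly perturbed learning rate of order $\eta$ leaves a fixed neighborhood of a nondegenerate Pareto point within $\mathcal O(\eta^{-1-\gamma})$ rounds in expectation, for every $\gamma>0$. When the effective dimension equals the number of clients, no perturbation is needed. In that case the deterministic algorithm converges, as $\eta\to0$, to an explicit random jump process with a universal Cauchy law. Finally, we give a smooth convex problem on which the standard rate $\eta\propto1/\sqrt T$ drives the average squared gradient norm to its largest possible value.

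## 1 Introduction

Federated learning (FL) [2] trains one model for many clients whose losses disagree. An average of their updates can harm some of them, which has motivated aggregation rules that seek a common descent direction.

CRAFT, proposed by Wang, Liu and Thuerey [1], is an unusually strict rule of this kind. It fixes the inner product of the server update with each normalized client update at a positive target, and it does not rescale the result. These constraints are solvable whenever the client updates are linearly independent, and [1] regards dependence as a degenerate event.

However, the client gradients are dependent at every Pareto-stationary point, including the minimizer of the federated objective. Successful training therefore leads toward the degenerate set. *What does CRAFT do when it gets there?* One might expect an oscillation that disappears as the learning rate decays. We show that the behavior is quite different.

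- **Escape in every dimension.** With a randomly perturbed learning rate, CRAFT is expelled from a fixed neighborhood of each nondegenerate Pareto point. For rates of order $t^{-\alpha}$ with $0<\alpha<1$, it almost surely converges to none of these points. No choice of reference direction prevents this.
- **A random limit for a deterministic algorithm.** For square problems, and for federated mean estimation in high dimension, nonconvergence also holds for deterministic schedules. We identify the vanishing-step limit as a jump process and prove convergence in total variation. The result covers Euler's method at any attracting impasse surface.
- **Failure of the standard rate.** The guarantee of [1] assumes bounded server updates. We give a problem satisfying all its other hypotheses on which the stationarity measure tends to its supremum.

## 2 Related work

**Conflict-free aggregation.** ConFIG [3] uses a pseudoinverse direction but rescales it, so its update shrinks under strong conflict. Hu, Ho and Yu [4] prove an $\mathcal O(1/\sqrt T)$ Pareto-stationarity rate for non-conflicting directions in the convex hull of the gradients. CRAFT's update is not confined to that hull. Boudou et al. [5] show that non-affine aggregation rules can distort the geometry of convex problems. Our obstruction occurs at every nondegenerate Pareto point and survives vanishing learning rates.

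**Unattainable targets.** The closest negative results concern the Polyak step with an underestimated optimal value. Orabona and D'Orazio [6] prove instability of the minimizer, exhibit cycles, and show almost-everywhere nonconvergence on scalar quadratics. Their unstable region shrinks with the underestimate. Here the demanded decrease per round tends to zero while the escape distance stays fixed.

**Boole's transformation.** The scalar model of our problem is $x\mapsto x-\eta/x$. It preserves Lebesgue measure [7] and maps Cauchy laws to Cauchy laws [8]. Its inverse branches are tied to the Azéma martingale [9, 10]. For this one map, our limit is a time reversal of that martingale, and we claim no novelty. The underlying complex-analytic structure is unavailable for general losses. Our mechanism in higher dimensions is a form of on-off intermittency [11].

**Singular differential equations.** Solutions of implicit differential equations terminate at impasse points [12], which step-size controls for Newton's method can detect [13]. Drivas, Mailybaev and Raibekas [14] obtain random continuations past an isolated singularity, using a stochastic regularization and assumptions on a chaotic attractor. In our setting the singularity is a hypersurface, the regularization is Euler's method itself, and no chaos is assumed.

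## 3 Problem setup and preliminaries

### 3.1 The CRAFT update

We work within the setting of [1, Theorem A.4], with full participation, one exact local gradient step, exact normalization and one parameter group. There are $N\ge2$ losses $f_i\in C^\infty(\mathbb R^d)$, with $d\ge N$, and positive weights $\rho_i$ summing to one. The objective is $F=\sum_i\rho_if_i$. Let $U(\theta)$ have rows $\nabla f_i^\top/\|\nabla f_i\|$, and write $U_t=U(\theta_t)$. The update is

$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad g_t=\hat g_t+U_t^\dagger(\rho-U_t\hat g_t).\tag{3.1}$$

CRAFT uses the reference $\hat g_0=0$ and $\hat g_t=g_{t-1}/\|g_{t-1}\|$.

We stop a run if the gradients become exactly dependent, and convergence always refers to a run that is never stopped. For real-analytic losses, independent initial gradients and learning rates with a density, stopping has probability zero. Indeed, the Gram determinant is analytic and not identically zero along each update line.

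### 3.2 Pareto points and the bounded-update issue

**Pareto points.** We call $\theta^\star$ a *regular Pareto point* if:

1. $\sum_i\mu_i\nabla f_i(\theta^\star)=0$ for some $\mu_1,\dots,\mu_N>0$;
2. the gradients have rank $N-1$;
3. $H=\sum_i\mu_i\nabla^2f_i(\theta^\star)$ is positive definite on their orthogonal complement, which has dimension $k=d-N+1$.

The point is *simple* if this restriction of $H$ has distinct eigenvalues. A minimizer of $F$ with positive definite Hessian and gradient rank $N-1$ is regular, with $\mu=\rho$.

**Bounded-update issue.** Suppose that $F\ge F^\star$ is $L$-smooth and that the clients are heterogeneous, in the sense that $c_0=\inf_\theta\sum_i\rho_i^2\|\nabla f_i\|>0$. The constraints give $\langle\nabla F(\theta_t),g_t\rangle\ge c_0$. For a constant rate $\eta$, the descent lemma then yields

$$\frac1T\sum_{t<T}\|g_t\|^2\ge\frac2{L\eta}\Big(c_0-\frac{F(\theta_0)-F^\star}{\eta T}\Big).$$

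For $\eta\propto1/\sqrt T$, the updates therefore cannot be bounded uniformly in $T$. This inequality still permits harmless oscillations of size $\sqrt\eta$, so a finer analysis is needed.

## 4 The rebound mechanism

### 4.1 A pole at the Pareto set

**Lemma 4.1 (Normal Form).** *Near a regular Pareto point there are smooth maps $w\in\mathbb R^k$, $A>0$, $g^0\in\mathbb R^d$ and $E\in\mathbb R^{d\times k}$, with $E^\top E=I$ and $w(\theta^\star)=0$. The gradients are independent exactly when $w\ne0$, and then*

$$g=A\frac{Ew}{\|w\|^2}+g^0+P_{\ker U}\,\hat g,\qquad A\,Dw\,E=\Lambda(\theta)+\mathcal O(\|w\|).\tag{4.1}$$

*The matrix $\Lambda(\theta)$ is smooth and positive definite. At a simple point it can be taken diagonal with distinct entries.*

*Proof.* The first $N-1$ gradients are independent near $\theta^\star$. Let $E$ be a smooth orthonormal frame of their orthogonal complement, and set $w=E^\top\nabla f_N$. Then $Ew=\sum_i\mu_i(\theta)\nabla f_i$, with smooth positive coefficients and $\mu_N=1$.

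Let $g^0$ be the vector in the span of the first $N-1$ gradients that satisfies their constraints. For $g=g^0+Eq$, the last constraint reads

$$\langle w,q\rangle=A:=\sum_i\mu_i\rho_i\|\nabla f_i\|.$$

Its minimum-norm solution is $q=Aw/\|w\|^2$, which gives the formula for $g$.

Differentiating the identity for $Ew$ and multiplying by $E^\top$ gives $Dw=E^\top\sum_i\mu_i\nabla^2f_i+\mathcal O(\|w\|)$. Set $\Lambda=AE^\top(\sum_i\mu_i\nabla^2f_i)E$. If its eigenvalues are distinct, a smooth rotation of the frame diagonalizes it. ∎

### 4.2 Square problems and the rebound process

When $d=N$, the reference drops out and (3.1) is Euler's method $\Phi_\eta=\mathrm{id}-\eta X$ for $X=U^{-1}\rho$. We isolate the relevant structure.

**Assumption 4.2 (Impasse Surface).** $\Omega\subset\mathbb R^n$ is open, and $\Sigma\subset\Omega$ is a relatively closed hypersurface covered by one chart. The field $X$ is smooth on $\Omega\setminus\Sigma$. Near $\Sigma$ we have $X=W/\delta$ with $W,\delta$ smooth and $\Sigma=\{\delta=0\}$. On $\Sigma$, $a:=\langle\nabla\delta,W\rangle>0$. Runs are stopped when they leave $\Omega\setminus\Sigma$.

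For CRAFT, take $\delta=w$ and $W=AE+wg^0$, so that $a=\Lambda$. Let $\Sigma$ be a patch of regular Pareto points, and let $\Omega$ be its union with the set where $U$ is invertible.

Near $\Sigma$, the flow of $-X$ follows the integral curves of $W$ and reaches $\Sigma$ in finite time from both sides. Put

$$\Xi(\sigma,r)=\sigma-rW(\sigma),\qquad\sigma\in\Sigma,\ r\in\mathbb R.$$

Start the flow from $\Xi(\sigma,r)$ at time $s$. If it reaches $\Sigma$, let $\Pi_r(s,\sigma)$ be the time and place of arrival. In flow-box coordinates for $W$, the arrival point is a smooth projection, and the travel time is the integral of $\delta$ along the curve. Since $\Xi(\sigma,\cdot)$ is tangent to $W$ at $r=0$, the map $\Pi_r$ is jointly smooth for small $r$, and locally

$$\Pi_r=\mathrm{id}+\mathcal O(r^2)\ \text{in }C^1,\qquad\text{travel time}=\tfrac12a(\sigma)r^2+\mathcal O(|r|^3).\tag{4.2}$$

**The rebound process.** Draw a Poisson process of points $(\ell,r)\in(0,\infty)\times\mathbb R$ with intensity $d\ell\,dr/r^2$. The process $\Theta_s$ follows the flow of $-X$ until it reaches $\Sigma$. It then reads the Poisson points in order of $\ell$. At each one, it jumps from its current position $\sigma$ to $\Xi(\sigma,r)$ and follows the flow until it returns, if ever.

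The pair $Z_\ell=(s,\sigma)$ solves a pure-jump equation with jumps $Z\mapsto\Pi_r(Z)$. By (4.2) and the integrability of $r^2\,dr/r^2$ near zero, this equation is locally well posed. The *lifetime* $\zeta$ is the first time that a jump lands outside $\Omega\setminus\Sigma$, the flow ceases to exist without reaching $\Sigma$, or $\sigma$ has left every compact subset of $\Sigma$. Afterwards $\Theta$ is in a cemetery state.

### 4.3 Theoretical analysis

Formal statements and proofs are in the appendix. In any dimension, with perturbed rates of order $\eta$, Theorem A.2 bounds the exit time $\tau$ from a fixed ball around a simple regular Pareto point by

$$\mathbb E\,\tau\le C\eta^{-1-\gamma}.$$

For square problems, Theorem B.1 rules out convergence for deterministic schedules. If $\theta_0$ has a density, however concentrated, Theorem B.2 gives

$$\limsup_{\eta\to0}\ d_{\rm TV}\big(\theta_{\lfloor s/\eta\rfloor},\Theta_s\big)\le\mathbb P(\zeta\le s).$$

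A short time $s$ after reaching a regular Pareto point $\theta^\star$, the limit process satisfies (Corollary B.3)

$$\frac{\Theta_s-\theta^\star}{\sqrt s}\ \Longrightarrow\ \sqrt{\frac{2\sum_i\mu_i\rho_i\|\nabla f_i(\theta^\star)\|}{e^\top He}}\ \mathcal C\,e.$$

Here $e$ is a unit vector orthogonal to all client gradients, and $\mathcal C$ is a standard Cauchy variable.

## 5 Examples

**Federated mean estimation.** Let $f_i=\frac12\|\theta-c_i\|^2$, with affinely independent $c_i$ and any $d\ge N$. Additional local steps with a local rate below one only rescale the client updates. The iterates stay in the $N$-dimensional affine span of $\theta_0,c_1,\dots,c_N$, so the square theory applies after conditioning on this span. For every schedule allowed by Theorem B.1, almost no run converges to the weighted mean, or to any other point in the relative interior of the convex hull.

For two equally weighted clients, take $\Sigma$ to be the open segment between them. The flow conserves $\|\theta-c_1\|-\|\theta-c_2\|$, and jumps do not increase its absolute value. Thus $\zeta=\infty$, and the random limit holds for all time.

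**The standard learning rate.** Write $\theta=(p,y)\in\mathbb R\times\mathbb R^{d-1}$, and take equal weights with

$$f_1=\sqrt{2+\|y\|^2}+p,\qquad f_2=\sqrt{2+\|y\|^2}-p.\tag{5.1}$$

These losses are convex and smooth with bounded gradients, and $F$ attains its minimum. Theorem C.1 shows that $\eta=c/\sqrt T$ gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\longrightarrow1=\sup_\theta\|\nabla F(\theta)\|^2.$$

**Damped Newton iteration.** For a smooth square system $R(x)=0$, take $\delta=\det DR$ and $W=\operatorname{adj}(DR)R$. Wherever $a>0$, Theorem B.2 describes the small-damping limit beyond the point where the Newton path ends.

## 6 Conclusions and limitations

Fixed positive alignment targets create a pole at the Pareto set, and decreasing the learning rate does not remove its effect. Clipping or rescaling the update removes the pole by giving up the equality constraints. Our results show that such a safeguard matters even in exact arithmetic.

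Several limitations remain. We treat full participation, exact gradients and one parameter group, so the results do not contradict the experiments of [1]. They also do not exclude a good best iterate. For general losses with $d>N$, our proof needs distinct eigenvalues and randomly perturbed rates, and it does not cover the schedule $1/t$. The deterministic limit in that case remains open.

# Appendix

- Appendix A: Escape in arbitrary dimension.
- Appendix B: Deterministic schedules and the random limit.
- Appendix C: The standard learning rate.

## A Escape in arbitrary dimension

### A.1 Assumptions

**Assumption A.1 (Perturbed Rates).** We have $\eta_t=\bar\eta_t\xi_t$ with $\bar\eta_t$ deterministic. The $\xi_t$ are i.i.d. on $[0,2]$, with a density bounded between two positive constants. Each $\xi_t$ is independent of the history $\mathcal F_t$, which determines $\theta_t$ and an arbitrary reference with $\|\hat g_t\|\le1$.

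The law of $\xi_t$ may put almost all of its mass arbitrarily close to one.

### A.2 Main results

**Theorem A.2 (Escape Bound).** *Let $\theta^\star$ be a simple regular Pareto point and let $\gamma>0$. Under Assumption A.1, there are a ball $V$ around $\theta^\star$ and constants $C,\kappa_0,\eta_*>0$ with the following property. If $\eta\le\eta_*$ and $|\bar\eta_t/\eta-1|\le\kappa_0$ for all $t$, then the first round $\tau$ at which the run is outside $V$ or stopped satisfies*

$$\mathbb E\,\tau\le C\eta^{-1-\gamma},$$

*uniformly over initial points and reference rules.*

**Corollary A.3 (Nonconvergence).** *If $\bar\eta_t=c(t+1)^{-\alpha}$ with $0<\alpha<1$, then almost surely CRAFT converges to no simple regular Pareto point.*

**Sketch of the proof.** A long jump requires all $k$ coordinates of $w$ to be small at once. Lemma A.4 shows that making $k-1$ of them small costs almost nothing, because their logarithms have zero drift. Lemma A.5 converts this into an escape probability. An energy estimate then counts the opportunities to escape.

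Set $\epsilon=\sqrt\eta$, $v_t=w(\theta_t)/\epsilon$ and $\Lambda_t=(\bar\eta_t/\eta)\Lambda(\theta_t)$. Write $\Lambda_*=\Lambda(\theta^\star)=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. By (4.1), the step $\|\theta_{t+1}-\theta_t\|$ is comparable to $\epsilon\xi_t/\|v_t\|$. For $t+1<\tau$, Taylor's formula gives

$$v_{t+1}=v_t-\xi_t\frac{\Lambda_tv_t}{\|v_t\|^2}+e_t,\qquad\|e_t\|\le C\epsilon\Big(\xi_t+\frac{\xi_t^2}{\|v_t\|^2}\Big).\tag{A.1}$$

For any prescribed $\kappa>0$, shrinking $V$ and $\kappa_0$ also ensures

$$\|\Lambda_t-\Lambda_*\|\le\kappa,\qquad\epsilon\|v_t\|\le\kappa,\qquad\epsilon\xi_t/\|v_t\|\le\kappa.\tag{A.2}$$

In particular, $\|e_t\|\le2C\kappa\xi_t/\|v_t\|$. For small $\kappa$, the step $\|v_{t+1}-v_t\|$ is therefore comparable to $\xi_t/\|v_t\|$. All constants below are independent of $\kappa$ once it is small. We fix $\kappa$ after them, and then take $\epsilon$ small.

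**Lemma A.4 (Cheap Alignment).** *Let $\beta_j$ be finitely many positive numbers different from one, and let*

$$x_{t+1}=x_t-\frac{\xi_t}{x_t},\qquad S_n^j=\sum_{t<n}\log\Big|1-\frac{\beta_j\xi_t}{x_t^2}\Big|,\qquad J=\{\tfrac12\le|x|\le1\}.$$

*For every $\gamma>0$ there are $D,M\ge1$ such that, from every $x_0\in J$, the following event has probability at least $e^{-\gamma D}$. For some $n\le M$,*

$$0.6\le|x_n|\le0.9,\qquad\max_jS^j_n\le-D-1,\qquad\min_{t\le n}|x_t|\ge1/M.$$

*Proof.* **Regeneration.** From $0<x\le1$, the transition density is at least $cx$ on $[-1,x]$, and symmetrically for negative $x$. From $|x|<1/2$, a draw $\xi\ge1$ gives $|x'|>3/2$. From $|x|>2$, the chain almost surely descends to $|x|\le2$ in steps of length at most one. It therefore visits $\{1/2\le|x|\le2\}$ infinitely often. From that set it reaches any given subinterval of $J$ in boundedly many steps with probability bounded below.

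The summands of $S^j$ are $\chi_j(x_t,x_{t+1})$, where $\chi_j(x,x')=\log|1-\beta_j(1-x'/x)|$. Choose intervals $I'<I$ in $[0.6,0.9]$ so short and close that $|\chi_j|\le1$ on $I\times I'$ for all $j$. From $I$, the kernel dominates a multiple of the uniform law $\nu$ on $I'$. Hence the chain is Harris recurrent.

We use Nummelin splitting [15, Chapters 5 and 10], with half of this multiple. It decomposes the chain started from $\nu$ into i.i.d. cycles that begin in $I'$ and end in $I$. The expected occupation measure of a cycle is invariant, and the invariant $\sigma$-finite measure is unique up to scale. It is thus a multiple of Lebesgue measure, which every map $x\mapsto x-\xi/x$ preserves.

**Zero drift.** Let $Y_j$ be the sum of $\chi_j$ inside a cycle, and let $Y_j'\in[-1,1]$ be the term joining it to the next cycle. Then

$$\mathbb E(Y_j+Y_j')=c\,\mathbb E\int_{\mathbb R}\log|1-\beta_j\xi/x^2|\,dx=0.$$

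The integral converges absolutely. It vanishes by scaling, since $\log|1-x^{-2}|$ has the continuous primitive $x\log|1-x^{-2}|+\log|(x+1)/(x-1)|$, which tends to zero at $0$ and at $\infty$. In particular, $|\mathbb EY_j|\le1$.

**Change of measure.** The event $\mathcal B=\{\max_jY_j\le-7\}$ has positive probability. To realize it, steer $|x|$ to a small value, choose $\xi$ close to $x^2/\beta_j$ for each $j$ in turn, steer into $I$, and regenerate. The $j$th special step makes $\chi_j$ arbitrarily negative and multiplies $x$ by approximately $1-1/\beta_j\ne0$. All other terms stay bounded above.

Give the cycles the law $\mathbb Q=(1-p)\mathbb P+p\,\mathbb P(\cdot\mid\mathcal B)$. This lowers the mean of $Y_j$ by at least $6p$ and changes that of $Y_j'$ by at most $4p$. The new drift is at most $-2p$ per cycle, and the relative entropy per cycle is at most $p^2/\mathbb P(\mathcal B)$.

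By the ergodic theorem, for large $m$ the following holds with $\mathbb Q$-probability at least $1/2$. After $m$ cycles every sum is below $-3pm/2$, and the log-likelihood ratio of the first $m+1$ cycles is below $2mp^2/\mathbb P(\mathcal B)$. Take $p<\min\{1,\gamma\mathbb P(\mathcal B)/4\}$ and $D=pm$. This event then has $\mathbb P$-probability at least $\frac12e^{-\gamma D/2}$.

From any $x_0\in J$, one or two steps within $J$ give a law dominating $c\nu$, and they increase the sums by a bounded amount. Taking $m$ large absorbs both losses. Taking $M$ large then costs at most another factor of two, which is absorbed in the same way. ∎

**Lemma A.5 (Escape Probability).** *Let $\mathcal R\subset\mathbb R^k\setminus\{0\}$ be compact. For small $\kappa$ and $\epsilon$, on $\{t<\tau,\ v_t\in\mathcal R\}$,*

$$\mathbb P\big(\tau\le t+C\log(1/\epsilon)\mid\mathcal F_t\big)\ge c\,\epsilon^{1+\gamma}.$$

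*Proof.* We describe draws that force $\tau$ to occur, counting any earlier occurrence as a success. Call $v$ *$(i,z)$-aligned* if $v_i/\sqrt{\lambda_i}\in J$ and $|v_j|\le z$ for all $j\ne i$.

**Improving alignment.** Start from such a state. Apply Lemma A.4 with $\beta_j=\lambda_j/\lambda_i$, $x_0=v_i/\sqrt{\lambda_i}$ and the same draws $\xi_t$. On its event, the scalar orbit stays away from zero for its at most $M$ steps. By uniform continuity, there is $z_0>0$ such that the orbit of (A.1) follows it closely whenever $z,\kappa,\epsilon\le z_0$. Along this orbit, $\|e_t\|\le C\epsilon$.

Since $\Lambda_t$ is diagonal, coordinate $j$ is multiplied by $\prod_t(1-\xi_t(\Lambda_t)_{jj}/\|v_t\|^2)$, up to an additive error $C\epsilon$. For small $z_0$ this product has modulus at most $e^{-D}$. The new state is therefore $(i,e^{-D}z+C\epsilon)$-aligned. After $\lceil\log(1/\epsilon)/D\rceil$ repetitions it is $(i,C\epsilon)$-aligned, with probability at least $c\epsilon^\gamma$. For $k=1$ this stage is unnecessary.

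**Reaching alignment.** Consider (A.1) with $\Lambda_t=\Lambda_*$ and $e_t=0$. Repeatedly choosing $\xi=\min\{1,\|v\|^2/(2\max_j\lambda_j)\}$ makes $v$ arbitrarily small without making it zero. Then $\xi=\|v\|^2/\lambda_j<2$ annihilates coordinate $j$ and no other. Annihilate all but one nonzero coordinate $i$, and steer that one into the interior of $\sqrt{\lambda_i}J$.

These choices are stable under small changes of the initial point, the draws and the recursion. By compactness of $\mathcal R$, the true process becomes $(i,z_0)$-aligned for some $i$, in boundedly many steps and with probability at least $c$.

**The jump.** From an $(i,C\epsilon)$-aligned state, draw $\xi$ within $\epsilon$ of $\|v\|^2/(\Lambda_t)_{ii}\in(0,2)$. This has probability at least $c\epsilon$ and gives $\|v'\|\le C_1\epsilon$. A subsequent draw $\xi\ge1$ violates (A.2) when $\kappa<1/C_1$. Hence $\tau$ has occurred. ∎

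*Proof of Theorem A.2.* Let $\mathcal E(v)=\frac12v^\top\Lambda_*^{-1}v$. By (A.1) and (A.2), for $t+1<\tau$,

$$\mathcal E(v_{t+1})\le\mathcal E(v_t)-\tfrac12\xi_t+C\xi_t^2/\|v_t\|^2.$$

Choose $R$ so large that the last term is at most $\xi_t/4$ when $\|v_t\|>R$, and that $\|v_t\|>R+1$ implies $\|v_{t+1}\|>R$. Using (A.2) again,

$$\mathcal E(v_{t+1})\le\mathcal E(v_t)-\tfrac14\xi_t+Cq_t,\qquad q_t=\min\{\|v_t\|^{-2},\epsilon^{-2}\}\,\mathbf 1_{\{t<\tau,\ \|v_t\|\le R\}}.\tag{A.3}$$

Put $b_t=\|v_t\|\mathbf 1_{\{t<\tau,\ \|v_t\|\le R+1\}}$. Suppose that $t+1<\tau$ and $\|v_{t+1}\|\le u$, where $\epsilon\le u\le R$. Then the step has bounded length, so $\|e_t\|\le C\epsilon$. Taking the inner product of (A.1) with $v_t/\|v_t\|$ confines $\xi_t$ to an $\mathcal F_t$-measurable interval of length $Cu\|v_t\|$. Thus

$$\mathbb P(t+1<\tau,\ \|v_{t+1}\|\le u\mid\mathcal F_t)\le Cu\,b_t.$$

Integrating in $u$ gives $\mathbb E[q_{t+1}\mid\mathcal F_t]\le Cb_t/\epsilon$. For a small fixed $r>0$, the same bound gives

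$$\mathbb E[b_{t+1}\mathbf 1_{\{\|v_{t+1}\|<r\}}\mid\mathcal F_t]\le Cr^2b_t\le b_t/2.$$

Apply Lemma A.5 to $\mathcal R=\{r\le\|v\|\le R+1\}$. Successive attempts show that the expected number of visits to $\mathcal R$ before $\tau$ is at most $C\epsilon^{-1-\gamma}\log(1/\epsilon)$. By the last display, $\mathbb E\sum_{t\le n}b_t$ obeys a bound of the same form, uniformly in $n$.

Finally, sum (A.3), using $\mathcal E(v_0)+q_0\le C\epsilon^{-2}$ and Wald's identity. We obtain

$$\mathbb E(\tau\wedge n)\le C\epsilon^{-2}+C\epsilon^{-2-\gamma}\log(1/\epsilon)\le C\eta^{-1-\gamma}.$$

Let $n\to\infty$. ∎

*Proof of Corollary A.3.* Choose $\gamma$ with $\alpha(1+\gamma)<1$. Apply the theorem on the window $[T,(1+\kappa_0)T]$ with $\eta=\bar\eta_T$. By Markov's inequality, the run stays unstopped in $V$ throughout the window with probability $\mathcal O(T^{\alpha(1+\gamma)-1})\to0$. It therefore cannot eventually remain in $V$. Countably many such balls cover all simple regular Pareto points. ∎

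**Interpretation of the bound.** Moving a fixed distance away from the pole already takes order $1/\eta$ rounds. The exponent is thus optimal up to $\gamma$, and it does not depend on the dimension.

## B Deterministic schedules and the random limit

Assumption 4.2 holds throughout, and $\theta_{t+1}=\Phi_{\eta_t}(\theta_t)$.

### B.1 Main results

**Theorem B.1 (Deterministic Nonconvergence).** *There is a countable set of learning rates such that, for every deterministic positive schedule avoiding it, the initial points whose runs converge to a point of $\Sigma$ form a null set.*

For square CRAFT, countably many patches $\Sigma$ cover all regular Pareto points, so the conclusion holds for all of them at once.

**Theorem B.2 (Random Limit).** *Let $\theta_0=\Theta_0$ have a density on $\Omega$, and let $\eta_t=\eta$. For every $s>0$,*

$$\limsup_{\eta\to0}d_{\rm TV}(\theta_{\lfloor s/\eta\rfloor},\Theta_s)\le\mathbb P(\zeta\le s).$$

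*If $\zeta=\infty$ almost surely, all finite-dimensional distributions also converge.*

**Corollary B.3 (Cauchy Law).** *If $\Theta_0=\sigma\in\Sigma$, then $(\Theta_s-\sigma)/\sqrt s$ converges in law to $\sqrt{2/a(\sigma)}\,\mathcal C\,W(\sigma)$ as $s\downarrow0$.*

**Sketch of the proof.** Individual orbits are singular at $\Sigma$, but Lemma B.4 shows that the singular contributions to their density cancel. This gives a decaying supersolution for Theorem B.1. Lemma B.5 then identifies the limiting generator, and Lemma B.6 relates its weak solutions to $\Theta$.

**Lemma B.4 (Transfer Identity).** *Every $\sigma_0\in\Sigma$ has concentric balls $B\subset B'$ and a number $r_0>0$ with the following properties for small $\eta$. Call a step from $x$ short if $|\eta/\delta(x)|\le r_0$.*

1. *Each $z\in B$ is reached by exactly two short steps from $B'$. Their starting points tend to $\sigma_0$ as $(z,\eta)\to(\sigma_0,0)$.*
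2. *These steps carry a smooth density $h$ to $h+\eta G_\eta h$ on $B$, where $|G_\eta h|\le C\|h\|_{C^2(B')}$.*
3. *As $(z,\eta)\to(\sigma_0,0)$, $G_\eta h(z)$ tends to a linear functional $\Gamma h$ with $\Gamma(\delta^2)=a(\sigma_0)$.*

*Proof.* For $z\in B$ and $|r|\le r_0$, the equation $x=z+rW(x)$ has a unique smooth solution $x(z,r)\in B'$. Short steps to $z$ correspond to roots of

$$P(r):=r\,\delta(x(z,r))=\eta.$$

At $z=\sigma_0$ we have $P(r)=ar^2+\mathcal O(r^3)$. Shrinking $r_0$ and then $B$, we may assume that $P''$ and $P(\pm r_0)$ are bounded below by positive constants. There are thus exactly two roots $r_-<0<r_+$, and they tend to zero as $(z,\eta)\to(\sigma_0,0)$.

With brackets denoting divided differences,

$$P(r)-\eta=(r-r_-)(r-r_+)Q(r),\qquad Q(r)=P[r_-,r_+,r]\ge c>0.$$

The function $Q$ is smooth in $(z,r_-,r_+,r)$. Since $\partial_rx=(I-rDW)^{-1}W$, the rank-one determinant formula gives, at either root,

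$$\det D\Phi_\eta=\det(I-rDW)\,\frac{rP'(r)}\eta>0.$$

Put $\tilde h(r)=h(x)/\det(I-rDW(x))$ with $x=x(z,r)$. Using $r_-r_+Q(0)=-\eta$, the transported density is

$$\eta\sum_\pm\frac{\tilde h(r_\pm)}{r_\pm P'(r_\pm)}=h(z)+\eta\,(\tilde h/Q)[0,r_-,r_+].$$

The divided difference equals $\frac12(\tilde h/Q)''$ at some point of $[r_-,r_+]$. This gives the bound and the limit. For $h=\delta^2$, the limiting functions satisfy $\tilde h=a^2r^2+\mathcal O(r^3)$ and $Q(0)=a$, so $\Gamma(\delta^2)=a$. ∎

*Proof of Theorem B.1.* Fix $\sigma_0$ and choose $K>0$ such that $h=1-K\delta^2$ has $\Gamma h\le-2$. Take a small ball $V$ around $\sigma_0$ on which $h\ge1/2$. For small $\eta$, we may also assume that $G_\eta h\le-1$ on $V$ and that $h>0$ at both preimages in Lemma B.4. Since $W(\sigma_0)\ne0$, every step from $V$ to $V$ is short.

Consequently, one step that discards all mass leaving $V$ carries $h\mathbf 1_V$ to a density at most $(1-\eta)h$. After rounds $t_0,\dots,t-1$ with small rates, the surviving density is at most

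$$h\prod_{u=t_0}^{t-1}(1-\eta_u).\tag{B.1}$$

Convergence to a point of $\Sigma$ forces $\eta_t\to0$, because $\|X\|$ is bounded below near that point. So (B.1) applies for large $t_0$.

If $\sum\eta_t=\infty$, the points that stay in $V$ from round $t_0$ onward form a null set. In all cases, (B.1) and Fatou's lemma bound the measure of the points that stay in $V$ and converge to $\Sigma$ by $2\operatorname{vol}(V\cap\{|\delta|<u\})$, for every $u>0$. This measure is therefore zero.

It remains to pull this null set back to round zero. For each $x$, the polynomial $\eta\mapsto\det(I-\eta DX(x))$ has at most $n$ roots. Hence only countably many $\eta$ have a critical set of positive measure. For all other $\eta$, preimages of null sets under $\Phi_\eta$ are null. A countable union over $t_0$ and over balls $V$ finishes the proof. ∎

### B.2 Identification of the limit

Let $m$ be surface measure on $\Sigma$ divided by $\|\nabla\delta\|$. The Jacobian of $\Xi$ is a polynomial in $r$ that is nonzero at $r=0$, so it is nonzero almost everywhere. The image of $h(\sigma)\,m(d\sigma)\,dr/r^2$ under $\Xi$ therefore has a density, denoted by $\mathcal Jh$.

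**Lemma B.5 (Generator).** *For $h\in C_c^\infty(\Omega)$, the function $\mathcal Gh=\operatorname{div}(hX)+\mathcal Jh$, defined off $\Sigma$, is integrable. Moreover,*

$$\big\|(\Phi_\eta)_*(h\,dx)-(h+\eta\,\mathcal Gh)\,dx\big\|_{\rm TV}=o(\eta).$$

*For supports in a fixed compact set, $\|\mathcal Gh\|_{L^1}\le C\|h\|_{C^2}$.*

*Proof.* If the support avoids $\Sigma$, this is the change-of-variables formula for a near-identity map. By a partition of unity, we may assume that $h$ is supported in a ball $B$ from Lemma B.4.

Fix $r_1>0$ and consider steps with $|r|>r_1$, where $r=\eta/\delta(x)$. In coordinates $(\sigma,r)$, their source measure is $\eta\,(h(\sigma)+o(1))\,m(d\sigma)\,dr/r^2$. The step map converges to $\Xi$ locally in $C^1$. Outside a set of arbitrarily small source mass, we can change variables on finitely many sets where $\Xi$ is a diffeomorphism. Hence the image measures, divided by $\eta$, converge in total variation to the part of $\mathcal Jh$ with $|r|>r_1$.

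Let $O\subset B$ be a neighborhood of $\Sigma\cap\operatorname{supp}h$. For small $r_1$, the steps with $|r|\le r_1$ that end outside $O$ start at a positive distance from $\Sigma$. They contribute $h+\eta\operatorname{div}(hX)+\mathcal O(\eta^2)$, which proves the expansion outside $O$.

Inside $O$, split at $r_0$ instead. Short steps contribute $h+\mathcal O(\eta)$ by Lemma B.4. The other steps contribute $\eta$ times a family with an absolutely continuous total-variation limit. The limiting mass of the difference quotient on $O$ therefore tends to zero as $O$ shrinks. This proves the expansion, and the same estimates give the norm bound. ∎

**Lemma B.6 (Comparison).** *Fix $\bar s>0$. Let $f(x)$, $\phi_0(x)$ and $\phi(s,x)$ be Borel functions with values in $[0,1]$ such that, for all $h\in C_c^\infty([0,\bar s]\times\Omega)$,*

$$\int\phi_0\,h(0,\cdot)=\int f\,h(\bar s,\cdot)+\iint\phi\,(\mathcal Gh-\partial_sh).\tag{B.2}$$

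*If $\Theta_0$ has a density, then $\mathbb E\phi_0(\Theta_0)\ge\mathbb E[f(\Theta_{\bar s});\,\zeta>\bar s]$.*

*Proof.* **Transport.** Test functions supported off $\Sigma$ show that $\phi$ is constant along almost every flow line, with endpoint values $\phi_0$ and $f$. Let $\mathcal M=(0,\bar s)\times\Sigma$, with measure $ds\,dm$. Write $\psi_\pm(z)$ for the value on the line arriving at $z\in\mathcal M$ from the side $\pm r>0$.

**Boundary condition.** Take $h$ with small support near a point of $\mathcal M$. Remove from (B.2) the local layer $\{\Xi(\sigma,r):|r|<u\}$. This causes an error $o(1)$ as $u\to0$, since $\mathcal Gh$ is integrable.

The flux of $-X$ into the layer through the face $r=\pm u$ is $u^{-1}\omega(\sigma,\pm u)\,dm$, with $\omega$ smooth and $\omega(\sigma,0)=1$. Indeed, the flux of $W$ at $r=0$ is $a\,dm$, and $\delta(\Xi)=-ar+\mathcal O(r^2)$. Integrating the transport terms along flow lines gives

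$$\int_{\mathcal M}h\int_{|r|>u}\phi(s,\Xi)\frac{dr}{r^2}=\frac1u\sum_\pm\int_{\mathcal M}(\psi_\pm\circ\Pi_{\pm u})\,\big[(h\circ\Xi)\,\omega\big]_{r=\pm u}+o(1).$$

Change variables using (4.2). The right-hand side becomes

$$\frac1u\int_{\mathcal M}(\psi_++\psi_-)h+\int_{\mathcal M}(\psi_+-\psi_-)\,\partial_r\big[(h\circ\Xi)\,\omega\big]_{r=0}+o(1).$$

Taking $h=0$ on $\mathcal M$, with arbitrary transverse derivative, yields $\psi_+=\psi_-=:\psi$. Since $2/u=\int_{|r|>u}dr/r^2$, general $h$ now gives

$$\int\big[\phi(s,\Xi(\sigma,r))-\psi(s,\sigma)\big]\frac{dr}{r^2}=0\quad\text{in distributions on }\mathcal M.\tag{B.3}$$

**Mollification.** Fix a relatively compact open set $O\subset\mathcal M$ and a small $r_1>0$. Define

$$\mathcal A\psi=\int_{|r|\le r_1}(\psi\circ\Pi_r-\psi)\frac{dr}{r^2}.$$

By (B.3), this distribution is a bounded function near $\bar O$. Let $\psi_\varepsilon=\psi*\varrho_\varepsilon$ be a mollification in the chart. We use a commutator estimate in the manner of [16]:

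$$\psi_\varepsilon(\Pi_rz)-(\psi\circ\Pi_r)_\varepsilon(z)=\int\psi(\Pi_ry)\big[\varrho_\varepsilon(\Pi_rz-\Pi_ry)\det D\Pi_r(y)-\varrho_\varepsilon(z-y)\big]dy.$$

By (4.2), this is $\mathcal O(r^2)$ uniformly in $\varepsilon$. It tends to zero for almost every $(z,r)$. Hence $\mathcal A\psi_\varepsilon\to\mathcal A\psi$ boundedly and almost everywhere on $O$.

**Absolute continuity.** The first arrival $Z_0$ has an absolutely continuous law. So does $Z_\ell$ before its exit from $O$, for the following reasons. Given the Poisson points, a stretch of small jumps is locally bi-Lipschitz, by (4.2) and $\sum r^2<\infty$. A large jump preserves absolute continuity because $r$ has a density, $\Xi$ is nonsingular almost everywhere, and the arrival map is a submersion.

**Dynkin's formula.** Assign to a jump $(z,r)$ the value $\psi_\varepsilon(\Pi_rz)$ if its excursion returns before $\bar s$. If it is still running at $\bar s$, assign the value of $f$ at its position then. Otherwise assign zero. As $\varepsilon\to0$, these values converge almost everywhere to a limit at most $\phi(s,\Xi(\sigma,r))$.

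The drift of the resulting value process is bounded on $O$. By (B.3), its limit is nonpositive almost everywhere. Apply Dynkin's formula up to the exit from $O$ or a fixed level $\ell=L$. Discard the nonnegative terminal values of $\psi_\varepsilon$, and let $\varepsilon\to0$ using absolute continuity. Then let $L\to\infty$ and $O\uparrow\mathcal M$. Including the paths that have not reached $\Sigma$ by time $\bar s$, we obtain the claimed inequality on the event that $\bar s$ is interior to the initial flow segment or to an excursion.

This restriction loses nothing. The time coordinate of $Z$ is a pure-jump increasing function, so the closure of its range is null. The arrival $Z_0$ is absolutely continuous, and the subsequent evolution is time-homogeneous. By Fubini's theorem, the fixed time $\bar s$ lies in this closure with probability zero. ∎

*Proof of Theorem B.2.* Let $\eta n_\eta\to\bar s$, and let $f_\eta$ be Borel functions with values in $[0,1]$. Put

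$$\phi_\eta(t\eta,x)=f_\eta(\Phi_\eta^{\,n_\eta-t}x),$$

with value zero on stopped runs, and interpolate as a step function in time. Along a subsequence, $f_\eta$, $\phi_\eta$ and $\phi_\eta(0,\cdot)$ have weak-* limits $f$, $\phi$ and $\phi_0$. Summation by parts and Lemma B.5 give (B.2) for product test functions, and then for all test functions by density. Along this subsequence, Lemma B.6 yields

$$\liminf\mathbb Ef_\eta(\theta_{n_\eta})\ge\int f\,d\nu,\qquad\nu=\mathbb P(\Theta_{\bar s}\in\cdot\,;\ \zeta>\bar s).\tag{B.4}$$

The measure $\nu$ is absolutely continuous, by Lemma B.6 with $\phi=\phi_0=0$ and $f$ the indicator of a null set. Thus $\int f_\eta\,d\nu\to\int f\,d\nu$. Choose $f_\eta=\mathbf 1_{A_\eta}$, where $A_\eta$ maximizes $\nu(A)-\mathbb P(\theta_{n_\eta}\in A)$. By (B.4), this maximum tends to zero. Adding the cemetery mass proves the total-variation bound.

For several times, apply (B.4) backward by induction. At each stage, multiply $\phi_\eta(0,\cdot)$ by the preceding test function and use the Markov property of $\Theta$. This gives the corresponding lower bound for every product of $[0,1]$-valued test functions $f_j$. If $\zeta=\infty$, expanding $1=\prod_j(f_j+(1-f_j))$ turns these lower bounds into limits. ∎

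*Proof of Corollary B.3.* The Poisson intensity is invariant under $(\ell,r)\mapsto\sqrt s\,(\ell,r)$. Couple all values of $s$ through this scaling. On each bounded range of the unscaled $\ell$, (4.2) shows that the base point moves by $\mathcal O(s)$. The elapsed time divided by $s$ converges uniformly to $\sum a(\sigma)r^2/2$.

This sum is a $1/2$-stable subordinator. It crosses level one by a jump, and its overshoot has density $1/(\pi\sqrt q\,(1+q))$ [17, Chapter III], which is the law of $\mathcal C^2$. A remaining travel time $sq$ corresponds to a displacement $\pm\sqrt{2sq/a}\,W+\mathcal O(s)$. The sign is symmetric and independent of $q$. ∎

## C The standard learning rate

**Theorem C.1 (Worst Possible Stationarity Measure).** *Run CRAFT on (5.1) with $\eta=c/\sqrt T$, from any initial law with a density. The expected fraction of the first $T$ rounds with $\|y_t\|\le R$ tends to zero for every $R$. Consequently,*

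$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\longrightarrow1.$$

**Sketch of the proof.** Theorem B.2 covers only $\mathcal O(\sqrt T)$ rounds, during which the law spreads out. A nearly invariant infinite measure prevents it from concentrating again before round $T$.

*Proof.* The constraints keep $p$ fixed, and $y$ stays on its initial line through the origin. Condition on this line. The signed coordinate obeys

$$y_{t+1}=y_t-b\,\frac{\sqrt{1+y_t^2}}{y_t},\qquad b=\eta/\sqrt2.$$

The map has two increasing branches, each onto $\mathbb R$, so only countably many initial values are ever stopped.

**A nearly invariant density.** Let $h(y)=(1+y^2)^{-1/2}$. Write the two preimages of $z$ as $\sinh(\alpha\pm\beta)$, so that the image of $h$ has density $2\alpha'(z)$. Subtract and add the equations $z=\sinh(\alpha\pm\beta)-b\coth(\alpha\pm\beta)$. With $q=\cosh\beta/\cosh\alpha$, this gives

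$$(q-q^{-1})\cosh^2\alpha=b,\qquad z=(q+q^{-1})\sinh\alpha\cosh\alpha.$$

Hence $z^2=\sinh^22\alpha+b^2\tanh^2\alpha$. For $z>0$, differentiation and $\tanh\alpha\le\frac12\sinh2\alpha$ give

$$2\alpha'(z)\le\frac z{\sinh2\alpha\cosh2\alpha}\le\Big(1+\frac{b^2}4\Big)h(z).$$

The case $z<0$ is symmetric. Over at most $T$ rounds, $h$ is therefore carried to a density at most $C_0h$, where $C_0=e^{c^2/8}$.

**Spreading.** Apply Theorem B.2 with step $b$, $\delta=y$ and $W=\sqrt{1+y^2}$. Here $\zeta=\infty$, and an excursion of height $|r|$ lasts $\sqrt{1+r^2}-1$. This duration has infinite integral against $dr/r^2$. Let $u(s)$ be the expected value of $\ell$ reached by time $s$. The elementary renewal theorem gives $u(s)/s\to0$.

Excursions passing through $y$ occur at rate $1/|y|$ per unit of $\ell$, and each spends time $|y|h(y)\,dy$ in $dy$. By the compensation formula, their expected occupation density up to time $s$ is at most $u(s)h$. The initial descent occupies a vanishing expected fraction of $[0,s]$.

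Fix $\varepsilon>0$ and take $s$ large. The time-averaged law of $\Theta$ on $[0,s]$ is then dominated by $\varepsilon h\,dy$ plus a measure of mass $\varepsilon$. By Theorem B.2 and dominated convergence, the same holds for large $T$, with mass $2\varepsilon$, for the average of the laws of $y_0,\dots,y_{n-1}$, where $n=\lfloor s/b\rfloor$.

**Propagation.** Push this average forward by any $t\le T$ rounds. We obtain

$$\frac1n\sum_{j<n}\mathbb P(|y_{t+j}|\le R)\le2RC_0\varepsilon+2\varepsilon.$$

Since $n=o(T)$ and $\varepsilon$ is arbitrary, averaging over $t$ proves the first claim. The second follows from $\|\nabla F\|^2=\|y\|^2/(2+\|y\|^2)$. ∎
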